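# A SHORT PROOF OF THE ASYMPTOTIC ERROR FORMULA FOR LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the formula of Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini for the misclassification probability of linear discriminant analysis (LDA) after a random projection from dimension $p$ to dimension $d$. We give a short proof that uses no theorem of random matrix theory. One matrix identity is used twice: its trace identifies the implicit parameter of the formula, and its quadratic form gives the convergence. The proof keeps the original $4+\varepsilon$ moment assumption and allows $d/p\to1$. The original argument tacitly takes the inverse covariance to be bounded. We work under a weaker condition, and show by an example that the formula is false if the condition is simply dropped.

## 1. INTRODUCTION

LDA [1] is the optimal rule for separating two Gaussian classes with a common known covariance. In high dimension its cost can be reduced by first compressing the data with a random matrix [2, 3]. Elkhalil et al. [4] determined the resulting loss of accuracy: in the error formula, the covariance $C$ is replaced by $C+\delta_dI$, where $\delta_d$ solves a trace equation. Ensembles of such classifiers were later analyzed in [5].

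The usual route to this result goes through resolvents. The proof in [4] adds a ridge parameter, quotes a deterministic equivalent from [6], and removes the ridge by an appeal to analyticity. LeJeune et al. [7] obtain a more general, almost sure equivalence under $8+\varepsilon$ moments, by analytic continuation of a theorem of Rubio and Mestre [8]. Stark and Dörnemann [9] recently found a flaw in an averaging lemma of [8] and proved a resolvent equivalent under four moments, for ridge parameters bounded away from zero. This route thus requires both a Marchenko–Pastur type theorem and an exchange of limits.

Closest to our approach is the work of Dereziński, Liang, Liao and Mahoney [10], continued in [11], which expands the relevant orthogonal projection directly into rank-one terms. It approximates the *expected* projection, with explicit rates, for sub-Gaussian entries and $d<\operatorname{tr}C/\|C\|$. The argument bounds four error matrices, shows that a random trace concentrates, and compares its mean with the implicit parameter. To reach the result of [4], one would also have to control the fluctuations and remove both restrictions.

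In this paper, we start from the rank-one expansion of [10] and avoid these separate tasks. The trace of the expansion gives an equation that is *linear* in the unknown scalar, so no fixed-point analysis is needed. A short second-moment computation then handles bias and fluctuations together. The only outside tool is Burkholder's inequality, applied to the entries of a single row. Taking traces of leave-one-out identities is standard for resolvents [12], and the second-moment device is borrowed from Stein's method [13]. Our contribution is their combination into a complete elementary proof, together with the counterexample.

Section 2 recalls the classifier. Section 3 contains the assumptions, the result with its proof, and examples. Section 4 concludes.

## 2. LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

### 2.1. Linear discriminant analysis

An observation $x\in\mathbb R^p$ from class $i\in\{0,1\}$ has law $\mathcal N(\mu_i,C)$, with $C$ positive definite. The priors $\pi_0,\pi_1>0$ are fixed, and $\mu=\mu_0-\mu_1$. LDA selects class $0$ or class $1$ according to whether

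$$\Big(x-\frac{\mu_0+\mu_1}{2}\Big)^\top C^{-1}\mu+\log\frac{\pi_0}{\pi_1}$$

is positive or negative, with ties settled by a fair coin. This score is Gaussian in each class, so the error probability on class $i$ is $F_i(\mu^\top C^{-1}\mu)$, where

$$F_i(t)=\Phi\left[\frac{-t/2+(-1)^{i+1}\log(\pi_0/\pi_1)}{\sqrt t}\right] \tag{1}$$

and $\Phi$ is the standard normal distribution function. We extend $F_i$ continuously to $[0,\infty]$.

### 2.2. Random projections

Projected LDA applies the same rule to $Wx$, where $W\in\mathbb R^{d\times p}$ is random and $d\le p$. Given $W$, its error probability on class $i$ is

$$\epsilon_i^{\text{P-LDA}}=F_i(q),\qquad q=\mu^\top W^\top(WCW^\top)^{-1}W\mu. \tag{2}$$

With discrete entries, the rows of $W$ may be linearly dependent. In that case redundant rows are discarded in (2), which amounts to using the pseudoinverse.

The function $t\mapsto\operatorname{tr}C(C+tI)^{-1}$ decreases strictly from $p$ to $0$ on $[0,\infty)$. Hence there is a unique $\delta_d\ge0$ with

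$$\operatorname{tr}C(C+\delta_dI)^{-1}=d,\qquad\text{that is,}\qquad\delta_d\operatorname{tr}(C+\delta_dI)^{-1}=p-d. \tag{3}$$

## 3. MAIN RESULTS

### 3.1. Technical assumptions

All limits are taken as $p\to\infty$. The first two assumptions are those of [4].

**Assumption 1** (Growth rate). *We have $\liminf d/p>0$, and both $\|\mu\|$ and $\|C\|$ are bounded.*

**Assumption 2** (Projection matrix). *We have $W=Z/\sqrt p$, where the entries of $Z$ are independent copies of a variable with mean $0$, variance $1$ and a finite absolute moment of order $4+\varepsilon$, for some $\varepsilon>0$.*

The proof in [4] also infers that $\|C^{-1/2}\mu\|$ is bounded. This inference is valid for every bounded $\mu$ exactly when $\liminf\lambda_{\min}(C)>0$, which is therefore a tacit hypothesis there. We need only the following weaker one.

**Assumption 3** (Non-degeneracy). *We have $\liminf\,(\lambda_{\min}(C)+\delta_d)>0$.*

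This says that the matrix $(C+\delta_dI)^{-1}$ appearing in the limit stays bounded. Section 3.3 shows that the result is false under Assumptions 1 and 2 alone, even when $\|C^{-1/2}\mu\|$ is bounded.

### 3.2. Asymptotic performance

We write $\|\cdot\|_F$ for the Frobenius norm and $K$ for constants independent of $p$. Every $o_P$ term that depends on a row index $j$ is uniform in $j$, meaning that the estimate holds for the maximum over $j\le d$.

**Proposition 1** (Asymptotic performance; [4, Proposition 1]). *Let Assumptions 1–3 hold, and put $\bar q=\mu^\top(C+\delta_dI)^{-1}\mu$. For $i\in\{0,1\}$,*

$$\epsilon_i^{\text{P-LDA}}-F_i(\bar q)\to_{prob.}0. \tag{4}$$

*Proof.* Let $z_1^\top,\dots,z_d^\top$ be the rows of $Z$. Given a deterministic matrix $\Sigma\succeq0$, put

$$y_j=\Sigma^{1/2}z_j,\qquad H_t=\Sigma(\Sigma+tI)^{-1},$$

and let $P$ be the orthogonal projection onto the span of $y_1,\dots,y_d$. Steps 1–4 prove the following claim, and Step 5 deduces (4).

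**Claim.** *Suppose that $\liminf d/p>0$ and that $\|\Sigma\|$ is bounded. Let $\delta$ and $u\in\mathbb R^p$ be deterministic, with $\liminf\delta>0$, $|\operatorname{tr}H_\delta-d|\le2$ and $\|u\|\le1$. Then*

$$\Delta:=u^\top(P-H_\delta)u\to_{prob.}0.$$

*Step 1: a moment bound.* Let $r=2+\varepsilon/2$. For every deterministic matrix $A$,

$$\|y_j^\top Ay_j-\operatorname{tr}A\Sigma\|_{L^r}\le K\|A\|_F. \tag{5}$$

This bound goes back to Whittle [14], and we recall its proof. By Burkholder's inequality [15] and Minkowski's inequality, martingale differences satisfy $\|\sum_kD_k\|_{L^r}^2\le K\sum_k\|D_k\|_{L^r}^2$. For a row $z=(\zeta_1,\dots,\zeta_p)^\top$, apply this to the outer sum and then to the inner sum in

$$z^\top Bz-\operatorname{tr}B=\sum_k\Big[B_{kk}(\zeta_k^2-1)+\zeta_k\sum_{l<k}(B_{kl}+B_{lk})\zeta_l\Big].$$

This bounds the $L^r$ norm by $K\|B\|_F$, and $B=\Sigma^{1/2}A\Sigma^{1/2}$ gives (5).

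Now let each $A_j$ depend only on the rows other than the $j$th, with $\|A_j\|\le K$. Then

$$y_j^\top A_jy_j=\operatorname{tr}A_j\Sigma+o_P(d)\quad\text{uniformly in }j. \tag{6}$$

Indeed, apply (5) conditionally on the other rows. By Markov's inequality, the probability that some error exceeds $\eta d$ is at most $d\,(K\sqrt p/(\eta d))^r$, which tends to $0$ because $r>2$.

*Step 2: the identity.* Write $H=H_\delta$, $R=(\Sigma+\delta I)^{-1}$ and $Q=I-P$. Let $Q_j$ be the orthogonal projection onto $\{y_k:k\ne j\}^\perp$, and let $s_j=y_j^\top Q_jy_j$. Then $Q_j-Q$ is the orthogonal projection onto the span of $Q_jy_j$, so its rank is at most one.

If every $s_j$ is positive, the $y_j$ are linearly independent and, as in [10],

$$P=\sum_{j=1}^d\frac{y_jy_j^\top Q_j}{s_j}.$$

To check this, note that both sides fix each $y_k$ and vanish on the vectors orthogonal to all the $y_k$. Since $P-H=(I-H)P-HQ$ and $I-H=\delta R$, we obtain

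$$P-H=\sum_{j=1}^d\frac{\delta}{s_j}\,Ry_jy_j^\top Q_j-HQ. \tag{7}$$

*Step 3: the trace of (7).* Put

$$a_j=y_j^\top Q_jRy_j,\qquad a=\operatorname{tr}HQ,\qquad s=\operatorname{tr}\Sigma Q.$$

By (6) and the rank bound on $Q_j-Q$, we have $s_j=s+o_P(d)$ and $a_j=a+o_P(d)$. Since $\operatorname{rank}P\le d$ and $\Sigma\succeq\delta H$,

$$a\ge\operatorname{tr}H-d\|H\|\ge\frac{d\delta}{\|\Sigma\|+\delta}-2,\qquad s\ge\delta a.$$

So $a$ and $s$ are eventually at least a positive constant times $d$. It follows that $s_j=s(1+o_P(1))$ and $a_j=a(1+o_P(1))$. In particular, with probability tending to one, all $s_j$ are positive, (7) holds and $\operatorname{tr}P=d$. The trace of (7) then reads

$$d-\operatorname{tr}H=\delta\sum_j\frac{a_j}{s_j}-a=a\Big[\frac{d\delta}{s}(1+o_P(1))-1\Big].$$

The left side is bounded and $a\to\infty$, so $d\delta/s\to_{prob.}1$. Therefore

$$\frac{d\delta}{s_j}=1+o_P(1),\qquad\|(Q_j-Q)u\|^2=\frac{(y_j^\top Q_ju)^2}{s_j}=o_P(1), \tag{8}$$

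where the second estimate uses (6) with $A_j=Q_juu^\top Q_j$.

*Step 4: the quadratic form of (7).* Put

$$\xi_j=u^\top(Ry_jy_j^\top-H)Q_ju,\qquad\bar\xi=\frac1d\sum_j\xi_j.$$

Given the other rows, $\xi_j$ has mean zero. Also $\mathbb E\xi_j^2\le K$, by (5) applied conditionally with $A=Q_juu^\top R$. In particular $d^{-1}\sum_j|\xi_j|$ is bounded in probability, so (7) and (8) give

$$\Delta=\frac1d\sum_j(1+o_P(1))\big(\xi_j+u^\top HQ_ju\big)-u^\top HQu=\bar\xi+o_P(1).$$

Since $|\Delta|\le1$, the difference $\Delta-\bar\xi$ is bounded in $L^2$, and hence tends to $0$ in $L^1$. The variable $\Delta_1=u^\top(I-Q_1-H)u$ does not involve the first row, so $\mathbb E[\Delta_1\xi_1]=0$. By symmetry of the rows,

$$\mathbb E\Delta^2=\mathbb E[\Delta\bar\xi]+o(1)=\mathbb E[\Delta\xi_1]+o(1)=\mathbb E[(\Delta-\Delta_1)\xi_1]+o(1).$$

Now $\Delta-\Delta_1=\|(Q_1-Q)u\|^2$ lies in $[0,1]$ and tends to $0$ in probability by (8), hence also in $L^2$. Cauchy–Schwarz gives $\mathbb E\Delta^2\to0$, which proves the Claim.

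*Step 5: return to the classifier.* Take $\Sigma=C+\mu\mu^\top$ and $u=\Sigma^{-1/2}\mu$, and let $\phi(t)=t/(1+t)$. For $M\succ0$, the Sherman–Morrison formula gives $b^\top(M+bb^\top)^{-1}b=\phi(b^\top M^{-1}b)$. Using it with $M=C$, $WCW^\top$ and $C+\delta_dI$, we get

$$\|u\|^2=\phi(\mu^\top C^{-1}\mu)\le1,\qquad u^\top Pu=\phi(q),\qquad u^\top H_{\delta_d}u=\phi(\bar q).$$

The function $F_i\circ\phi^{-1}$ is uniformly continuous on $[0,1]$, so it suffices to show that

$$u^\top(P-H_{\delta_d})u\to_{prob.}0. \tag{9}$$

The matrix $H_t-C(C+tI)^{-1}$ has rank at most one and norm at most one. Hence

$$|\operatorname{tr}H_t-\operatorname{tr}C(C+tI)^{-1}|\le1. \tag{10}$$

By passing to subsequences, we may assume that either $\liminf\delta_d>0$ or $\delta_d\to0$. In the first case, (3) and (10) show that the Claim applies with $\delta=\delta_d$, and (9) follows.

In the second case, Assumption 3 gives $\Sigma\succeq C\succeq cI$ eventually, for some $c>0$. Thus $\|I-H_t\|\le t/c$. Fix $t>0$ and put $m=\lfloor\operatorname{tr}C(C+tI)^{-1}\rfloor$. Eventually $pc/(c+t)-1\le m\le d$. By (10), the Claim applies with $\delta=t$ to the projection $P'$ onto the span of $y_1,\dots,y_m$. Therefore

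$$\|u\|^2\ge u^\top Pu\ge u^\top P'u\ge\|u\|^2-t/c+o_P(1).$$

As $t$ is arbitrary, $u^\top Pu-\|u\|^2\to_{prob.}0$. Since also $\|I-H_{\delta_d}\|\le\delta_d/c\to0$, we obtain (9). □

The proof also explains the parameter in the formula. By (8), when $\delta_d$ stays away from zero, $d\delta_d$ is asymptotically the squared distance from any one $y_j$ to the span of the others. The limit is universal because, beyond their independence and common law, the rows enter only through their covariance and the bound (5).

### 3.3. Examples

*White data.* For $C=I$, equation (3) gives $\delta_d=p/d-1$. With equal priors, the error is therefore asymptotic to $\Phi[-\frac12\sqrt{d/p}\,\|\mu\|]$, as found in [4].

*Ill-conditioned data.* Suppose that at least $(1+c)d$ eigenvalues of $C$ are at least $c$, for a fixed $c>0$. Then (3) forces $\delta_d\ge c^2$. Proposition 1 applies however small the other eigenvalues are, even if $\mu^\top C^{-1}\mu\to\infty$.

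When $\liminf\delta_d>0$, one may even let $C$ be singular. Step 3 with $\Sigma=C$ shows that $WCW^\top$ is invertible with probability tending to one. On that event Step 5 holds with $\Sigma^{-1/2}$ read as a pseudoinverse, the bound $\|u\|\le1$ coming from $\mu\mu^\top\preceq\Sigma$.

*Failure without Assumption 3.* Take Gaussian $Z$, equal priors, $p=2d\ge4$ and $0<\eta<1$. With $e_k$ the standard basis vectors, let

$$C=\operatorname{diag}(I_{d-1},\ \eta I_2,\ \eta^2I_{d-1}),\qquad\mu=e_1+\sqrt\eta\,e_d.$$

Assumptions 1 and 2 hold, $\mu^\top C^{-1}\mu=2$, and (3) gives $\delta_d=\eta$. By (2), $q$ is the squared length of the projection of $e_1+e_d$ onto the row space of $ZC^{1/2}$.

Almost surely, row operations bring $Z$ to the form

$$\begin{pmatrix}I_{d-1}&*&*\\0&g^\top&*\end{pmatrix},\qquad g\sim\mathcal N(0,I_2).$$

Here the last row is $n^\top Z$, where $n$ is a unit vector determined by the first $d-1$ columns of $Z$ and orthogonal to them. Multiply on the right by $C^{1/2}$, divide the last row by $\sqrt\eta$, and let $\eta\downarrow0$ with $d$ fixed. The starred blocks tend to zero and the limit has full row rank, so the projections onto the row spaces converge. Hence, almost surely,

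$$q\to1+g_1^2/\|g\|^2=1+\cos^2\theta,$$

where $\theta$ is uniform on $[0,2\pi)$. Now choose $\eta=\eta_d$ so small that $\mathbb P(|q-1-\cos^2\theta|>1/d)<1/d$. As $d\to\infty$, the error $\epsilon_i^{\text{P-LDA}}$ converges in law to $\Phi[-\frac12\sqrt{1+\cos^2\theta}]$. This limit is not constant, so no deterministic sequence approximates the error in probability.

## 4. CONCLUSIONS AND FUTURE WORKS

The error formula of [4] follows from the identity (7) and a moment bound for a single row. No ridge limit, Stieltjes transform or smallest singular value estimate is needed. The proof covers all covariances with bounded norm and bounded inverse, as well as many ill-conditioned ones, and the last example shows that some non-degeneracy condition is unavoidable. Like the original statement, ours concerns convergence in probability and gives no rate. It would be interesting to characterize the pairs $(C,\mu)$ for which the formula survives when $\lambda_{\min}(C)$ and $\delta_d$ both vanish, and to find an equally short argument for estimated means and covariances.
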